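\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Uniqueness of Equilibrium Strategies with Rough Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
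\maketitle

\begin{abstract}
We prove a uniqueness theorem for closed-loop equilibria of time-inconsistent problems with a controlled diffusion coefficient. The horizon is arbitrary, and the market factors need be neither Markovian nor semimartingales. We assume a one-dimensional state, a compact control set, martingale representation and moment conditions for the factors, and a nondegenerate state noise independent of them. Strategies may depend measurably on the current state and the whole factor history, and continuously on the state history up to an arbitrarily small delay. If the extended path-dependent Hamilton-Jacobi-Bellman system has a solution with suitable derivative bounds and a strict maximizer, then every equilibrium equals that maximizer almost everywhere. No regularity is assumed of the competing value function. Consequently, mean-variance selection, for wealth or for log returns, has exactly one equilibrium in this class under the Volterra Heston model, when the correlation satisfies $|\rho|<1$ and positions lie in a compact interval excluding zero. The same holds under Gaussian rough volatility with a bounded Lipschitz Sharpe ratio. Without constraints, every equilibrium in the class that is bounded and bounded away from zero is the explicit one of Han and Wong.
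\end{abstract}

\section{Introduction}
A mean-variance investor who revisits her plan will generally want to change it. Following \citet{strotz}, a large literature replaces optimality by an equilibrium among her successive selves. The usual procedure is to write down an extended Hamilton-Jacobi-Bellman (HJB) system, guess a solution, and apply a verification theorem \citep{basak,bjork,dai}. This produces one equilibrium. Conclusions about \emph{the} equilibrium demand for stocks also require that there be no other.

\citet{han} carry this procedure over to rough volatility \citep{gatheral}. Using the calculus of \citet{viens}, they derive an extended path-dependent HJB (PHJB) system and solve two mean-variance problems under the Volterra Heston model. They then compare rough and classical investors. They leave existence and uniqueness for their system open. Their Ansatz makes the position independent of wealth. It cannot rule out equilibria in which each self takes a wealth-dependent position because she expects later selves to do so.

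Uniqueness is known in other settings. \citet{hu} prove it for open-loop equilibria of linear-quadratic problems, where a deviation leaves later actions unchanged. The approach of \citet{czichowsky} covers semimartingale prices, but there too later holdings do not respond to a deviation. For closed-loop strategies, \citet{yong} and \citet{hernandez} obtain well-posedness in Markovian and non-Markovian models, respectively, when the diffusion coefficient is uncontrolled. That excludes portfolio choice. \citet{lei} allow a controlled diffusion and work with classical solutions of Markovian equations. \citet{lindensjo} and \citet{he} derive the extended HJB system from equilibrium when the value functions are smooth. Uniqueness is not automatic: \citet{landriault} find several equilibria in a mean-variance problem, and a recent study of degenerate equations gives a smooth scalar problem with several classical solutions \citep{degenerate}. We know of no uniqueness theorem for closed-loop equilibria that allows both a controlled diffusion and non-Markovian factors.

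There are two obstacles. An unknown equilibrium has no a priori smoothness, so it need not solve the PHJB system classically. Moreover, the equilibrium action depends on second derivatives of the value functions, so the system is coupled at top order and has no comparison principle. We address the first obstacle by treating the value functions as Sobolev random fields in the wealth variable. For the second, we isolate one combination of them in which the top-order coupling can be absorbed into the diffusion operator. Our results are as follows.
\begin{itemize}
\item Theorem \ref{Thm:Unique} is a weak-strong uniqueness theorem for general preferences. If the PHJB system has a regular solution, then its maximizer is the only possible equilibrium. The competitors may be merely measurable in current wealth and in the factor history, and may also remember past wealth with a positive delay.
\item Theorem \ref{Thm:Stable} is a quantitative version for strategies without wealth memory, when the rate $a$ of Section \ref{Sec:State} is bounded. If no self can gain at a rate above $\varepsilon$, then the strategy is within $O(\sqrt\varepsilon)$ of the equilibrium in a weighted $L^2$ norm.
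\item Theorem \ref{Thm:Heston} gives existence and uniqueness on every horizon for both mean-variance problems of \citet{han}, when $|\rho|<1$ and positions lie in a compact interval excluding zero. It also identifies their unconstrained strategies among equilibria that are bounded and bounded away from zero.
\item Theorem \ref{Thm:Gauss} gives existence and uniqueness, under such position limits, in non-affine models with Gaussian factors and a bounded Lipschitz Sharpe ratio.
\end{itemize}
This answers part of the question of \citet{han}. For general preferences we assume, and do not prove, that a regular solution exists. We do not cover strategies that react to arbitrarily recent wealth history or that use the stock price history.

Several tools are classical. We use energy estimates for super-parabolic backward equations \citep{peng,du}, exponential weights in a random clock \citep{elkarouihuang}, and the fact that a one-dimensional nondivergence equation acquires divergence form when differentiated. Our occupation estimate is a conditional version of that of \citet{krylov80}, proved by mollifying the conditional law as in \citet{kurtz}. The main new step is Lemma \ref{Lem:Compare}.

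Section \ref{Sec:Form} sets up the problem and states the general theorems. Section \ref{Sec:Examples} treats rough volatility models, and Section \ref{Sec:Con} concludes. Appendix \ref{App:Fields} states two lemmas on random fields. The proofs are in Appendix \ref{App:Proofs}.

\section{Problem formulation}\label{Sec:Form}
\subsection{Factors and the controlled state}\label{Sec:State}
Fix $T>0$. The factor information is a filtration $\F=(\cF_t)$ on $(\Omega,\cF,\p)$ satisfying the usual conditions, and $\E_t=\E[\,\cdot\mid\cF_t]$. Let $a\ge0$ be predictable and put $A_t=\int_0^ta_s\,ds$. Let $N$ be a continuous $\R^d$-valued martingale with $\ang{N^i,N^j}=\delta_{ij}A$. The scalar state follows
\begin{equation}\label{Eq:X}
dX_s=b(s,u_s)\,dA_s+\sigma(s,u_s)\cdot dN_s+\varsigma(s,u_s)\sqrt{a_s}\,dB_s .
\end{equation}

\begin{assumption}\label{As:Market}
\begin{enumerate}[label=(\arabic*)]
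\item Every $\F$-martingale is its initial value plus a stochastic integral with respect to $N$.
\item $\E\sup_ta_t^2<\infty$. For each $\beta>0$ there is $\delta_\beta>0$ such that $\E\exp(\beta(A_t-A_s))<\infty$ whenever $0\le t-s\le\delta_\beta$.
\item The control set $U$ is a compact subset of a Euclidean space. The random coefficients $b,\sigma,\varsigma$ are $\F$-predictable, bounded, and uniformly Lipschitz in $u\in U$. Moreover, $|\varsigma|\ge c_0>0$.
\end{enumerate}
\end{assumption}

A \emph{controlled process} from $(t,x)$ is a solution of \eqref{Eq:X} on $[t,T]$ with $X_t=x$, defined on some filtered extension of $(\Omega,\F,\p)$. On this extension $N$ is still a martingale, $B$ is a Brownian motion independent of $\cF_T$, and $u$ is progressive and $U$-valued. By Assumption \ref{As:Market}, all $\F$-martingales remain martingales there, and $A_T$ and $\sup_s|X_s|$ have all moments. We write $\Sigma=|\sigma|^2+\varsigma^2$.

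\subsection{Example: Volterra Heston model}\label{Sec:VH}
Let $K$ be a positive, completely monotone kernel such that $\int_0^hK^2$ and $\int_0^T(K(t+h)-K(t))^2dt$ are $O(h^\tau)$ for some $\tau>0$. The rough Heston model has $K(t)=t^{H-1/2}/\Gamma(H+1/2)$ with $H\in(0,1/2)$. For positive constants $\nu_0,\kappa,\phi,\xi$, the variance solves
\begin{equation}\label{Eq:nu}
\nu_t=\nu_0+\int_0^tK(t-s)\big[\kappa(\phi-\nu_s)\,ds+\xi\,dN_s\big],\qquad dN_s=\sqrt{\nu_s}\,dW_s .
\end{equation}
This equation has a nonnegative continuous weak solution, unique in law, and $\sup_t\nu_t$ has all moments \citep[Theorem 6.1, Lemmas 2.4 and 3.1]{abi}. With a deterministic bounded interest rate $\Upsilon$, the stock follows
\[
dS_t/S_t=(\Upsilon_t+\theta\nu_t)\,dt+\rho\,dN_t+\sqrt{1-\rho^2}\sqrt{\nu_t}\,dB_t .
\]
We take $a=\nu$ and let $\F$ be the augmented filtration of $\nu$. The generality of Assumption \ref{As:Market} is needed here. In the rough case $\nu$ reaches zero with positive probability \citep{friesen}, and pathwise uniqueness fails \citep{huber}.

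Let $M$ be wealth. In the \emph{const-MV} case, $X_t=M_t\exp(\int_t^T\Upsilon)$ and $u$ is the dollar position multiplied by the same factor. In the \emph{log-MV} case, $X_t=\ln M_t+\int_t^T\Upsilon$ and $u$ is the proportion of wealth in the stock. Both have the form \eqref{Eq:X} with
\begin{equation}\label{Eq:MVcoef}
b=\theta u-\tfrac{\iota}{2}u^2,\qquad \sigma=\rho u,\qquad \varsigma=\sqrt{1-|\rho|^2}\,u,
\end{equation}
where $\iota=0$ and $\iota=1$, respectively. The lower bound on $|\varsigma|$ means that $|\rho|<1$ and $0\notin U$.

\subsection{Equilibrium under time-inconsistent preferences}
A state history is a path $\chi\in C([0,T])$. A \emph{strategy} with delay $\delta>0$ prescribes at time $t$ the action
\begin{equation}\label{Eq:Strategy}
\bu\big(t,\chi_t,\chi_{\cdot\wedge(t-\delta)^+},\omega\big)\in U .
\end{equation}
The map $\bu$ is predictable in $(t,\omega)$, jointly with being Borel in the current state. It is continuous in its path argument for the supremum norm. The delay may vary from one strategy to another. We call $\bu$ \emph{memoryless} if it has no path argument. It may still depend on the whole factor history through $\omega$, and hence on the forward variance curve.

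Let $\bH$ be a separable Hilbert space. Let $X$ equal $\chi$ on $[0,t]$ and follow \eqref{Eq:X} under $\bu$ afterwards. The reward is
\begin{equation}\label{Eq:J}
J(t,\chi;\bu)=\E_t[F(X_T)]+G\Big(A_t,\chi_t,\E_t\Big[\int_t^T\Psi(s,X_s,u_s)\,dA_s+\Phi(X_T)\Big]\Big).
\end{equation}

\begin{assumption}\label{As:Pref}
The maps $F:\R\to\R$ and $\Phi:\R\to\bH$ are Borel with polynomial growth. The $\bH$-valued function $\Psi$ is predictable, bounded, and uniformly Lipschitz in $u$. The function $G(s,x,y)$ is differentiable in $y\in\bH$. Its gradient $G_y$ has bounded, uniformly continuous first and second derivatives in $(s,x,y)$.
\end{assumption}

The criterion $\E_tX_T-\frac\gamma2\mathrm{Var}_tX_T$, with $\gamma>0$, corresponds to
\begin{equation}\label{Eq:MVpref}
\bH=\R,\quad F(x)=x-\tfrac\gamma2x^2,\quad \Phi(x)=x,\quad \Psi=0,\quad G=\tfrac\gamma2y^2 .
\end{equation}
Rewards that depend on the current time and state also fit. For $a\equiv1$, one can take $\bH=H^4(\R^2)$ and $G(t,x,y)=y(t,x)$.

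Given $t$, $v\in U$ and $h>0$, let $\bu^v_h$ equal $v$ on $[t,t+h)$ and $\bu$ afterwards. We call $\bu$ \emph{admissible} if the state equation has a weak solution from every $(t,\chi)$, under $\bu$ and under each $\bu_h^v$. We do not assume that these solutions are unique. We fix one in each case and use it in \eqref{Eq:J}.

\begin{definition}\label{Def:Eq}
An admissible strategy $\hat\bu$ is an equilibrium if, for all $t<T$, all $\chi$, all $v\in U$ and every sequence $h_n\downarrow0$,
\[
\liminf_{n\to\infty}\frac{J(t,\chi;\hat\bu)-J(t,\chi;\hat\bu^v_{h_n})}{h_n}\ge0\quad\text{a.s.}
\]
\end{definition}
The condition is imposed at every state history, but only for constant deviations. Allowing more deviations could only shrink the set of equilibria.

\subsection{Extended path-dependent HJB equation}
Fix a weight $w(x)=(1+x^2)^{-k}$ with $k\ge1$, and let $L^2_w$ and $H^1_w$ be the corresponding Lebesgue and Sobolev spaces on $\R$. For random fields, ``a.e.'' refers to the measure $dA_t\,dx\,d\p$. For $I=[t_0,t_1]$ and $\beta\ge0$, put
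\[
\cE_t=\exp(\beta(A_t-A_{t_0})),\qquad \|\psi\|_\beta^2=\E\int_I\int_\R\cE_t|\psi(t,x)|^2w(x)\,dx\,dA_t .
\]
We consider continuous adapted $H^1_w$-valued processes $\varphi$, with values in $\R$ or $\bH$, that satisfy
\[
d\varphi=\dot\varphi\,dA+\nabla\varphi\cdot dN\quad\text{in }L^2_w .
\]
Thus $\nabla\varphi$ is the martingale integrand, and subscripts denote derivatives in $x$. Write $D\varphi=(\varphi,\varphi_x,\nabla\varphi)$ and $D^2\varphi=(\varphi_{xx},\nabla\varphi_x)$. The Banach space $\cW_\beta(I)$ consists of those $\varphi$ for which
\[
\E\sup_{t\in I}\cE_t\|\varphi(t)\|^2_{H^1_w}+\|\dot\varphi\|_\beta^2+\|D\varphi\|_\beta^2+\|D^2\varphi\|_\beta^2<\infty .
\]
For $v\in U$, define
\begin{gather*}
\cL^v\varphi=b(v)\varphi_x+\tfrac12\Sigma(v)\varphi_{xx}+\sigma(v)\cdot\nabla\varphi_x,\qquad \cA^v\varphi=\dot\varphi+\cL^v\varphi,\\
\cD^v\varphi=\big(\sigma(v)\varphi_x+\nabla\varphi,\ \varsigma(v)\varphi_x\big).
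\end{gather*}
By Lemma \ref{Lem:Ito}, $\cA^v\varphi$ and $\cD^v\varphi$ are the drift and volatility of $\varphi(s,X_s)$ in the clock $A$.

\begin{definition}\label{Def:Reg}
Let $f^0,g^0\in\cW_0([0,T])$ take values in $\R$ and $\bH$, and let $u^0$ be a memoryless strategy. Put
\[
\ell=G_y(A_t,x,g^0),\qquad r(v)=\cA^vg^0+\Psi(v),\qquad \cH(v)=\cA^vf^0+\ang{\ell,r(v)} .
\]
The triple $(f^0,g^0,u^0)$ is a regular solution of the extended PHJB system if:
\begin{enumerate}[label=(\arabic*)]
\item $f^0(T)=F$, $g^0(T)=\Phi$, and a.e.\ $\cA^{u^0}f^0=0$ and $r(u^0)=0$;
\item for some $c_1>0$, a.e.\ and for all $v\in U$, $\ -c_1^{-1}|v-u^0|\le\cH(v)\le-c_1|v-u^0|^2$;
\item $g^0_x$, $\nabla g^0$ and $D^2g^0$ are bounded.
\end{enumerate}
\end{definition}

For smooth functionals of wealth and of the concatenated variance path, the functional It\^o formula identifies $\nu_t\cA^v$ with the operator of \citet{han}. Their equation for the value function is then $\sup_v\cH(v)=0$. Condition (2) makes this maximum strict.

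Fix a regular solution. Below, $C$ denotes a constant that depends only on $k$ and on the bounds in Assumptions \ref{As:Market} and \ref{As:Pref} and Definition \ref{Def:Reg}, unless stated otherwise. Conditions (1) and (3) give $|r(v)|\le C|v-u^0|$. They also show that $\cA^vg^0$ and $\cD^vg^0$ are bounded and Lipschitz in $v$. By It\^o's formula, the same holds for the drift $\cA^v\ell$ and the volatility $\cD^v\ell$ of $\ell(s,X_s)$.

We now describe the performance of an arbitrary memoryless strategy $\bar u$ on an interval $I$. Let $\beta\ge\beta_0$, with $\beta_0$ as in Lemma \ref{Lem:Linear}, and suppose that
\begin{equation}\label{Eq:Short}
\E\exp\big(\beta(A_{t_1}-A_{t_0})\big)<\infty .
\end{equation}
Bounded fields then have finite norm. By Lemma \ref{Lem:Linear}, there are unique $Q,P\in\cW_\beta(I)$ that vanish at $t_1$ and solve
\begin{equation}\label{Eq:PQ}
\cA^{\bar u}Q+r(\bar u)=0,\qquad \cA^{\bar u}P+\cH(\bar u)-\Gamma(\bar u)=0,
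\end{equation}
where $\Gamma(v)=\ang{\cA^v\ell,Q}+\ang{\cD^v\ell,\cD^vQ}$. Note that
\begin{equation}\label{Eq:Gamma}
|\Gamma(v)|\le C|DQ|,\qquad |\Gamma(v)-\Gamma(v')|\le C|v-v'|\,|DQ| .
\end{equation}
Set $g=g^0+Q$, $f=f^0+P-\ang{\ell,Q}$, and
\begin{equation}\label{Eq:R}
\cR(v)=\cH(v)+\cA^vP-\Gamma(v)+\big\langle G_y(A_t,x,g)-\ell,\ \cA^vQ+r(v)\big\rangle .
\end{equation}
Then $\cR$ is continuous in $v$ and $\cR(\bar u)=0$. The next lemma shows that $\cR(v)$ is the rate of gain from deviating to $v$.

\begin{lemma}\label{Lem:Rate}
Let $\bu$ be admissible. Suppose that on $I$ its path argument involves only the history up to $t_0$. Suppose also that on $[t_1,T]$ it equals $u^0$ outside a null set that does not depend on the history. Fix a history up to $t_0$, and let $\bar u$ be the resulting memoryless strategy on $I$. For $t\in(t_0,t_1)$, let $\chi^{t,x}$ extend this history affinely to the value $x$ at time $t$. Then
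\[
J(t,\chi^{t,x};\bu)=f(t,x)+G(A_t,x,g(t,x)).
\]
For each $v\in U$, the difference quotients have jointly measurable versions such that, as $h\downarrow0$,
\begin{equation}\label{Eq:Limit}
\frac{J(t,\chi^{t,x};\bu_h^v)-J(t,\chi^{t,x};\bu)}{h}\longrightarrow a_t\,\cR(v)
\end{equation}
locally in $dt\,dx\,d\p$-measure.
\end{lemma}

The central estimate bounds the distance to $u^0$ by the gain from deviating to $u^0$.

\begin{lemma}\label{Lem:Compare}
There are constants $\beta\ge\beta_0$ and $C$ with the following property. For every $I$ satisfying \eqref{Eq:Short} and every memoryless $\bar u$,
\[
\|\bar u-u^0\|_\beta^2\le C\,\|\eta^{1/2}\|_\beta^2,\qquad\text{where }\eta=\min\{\cR(u^0)^+,1\}.
\]
\end{lemma}

The difficulty is the source $\cH(\bar u)$ in the equation for $P$. It is of the same order as $D^2P$, with no small constant in front. Because $\bar u$ does nearly as well as $u^0$, however, this source is a fraction of $(\cL^{u^0}-\cL^{\bar u})P$ up to small errors. It therefore replaces $\cL^{\bar u}$ by a convex combination of two operators, and the energy estimate still applies. Backward induction over short intervals then gives the main result.

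\begin{theorem}[Uniqueness theorem]\label{Thm:Unique}
Suppose that Assumptions \ref{As:Market} and \ref{As:Pref} hold and that $(f^0,g^0,u^0)$ is a regular solution.
\begin{enumerate}[label=(\arabic*)]
\item Let $\hat\bu$ be an equilibrium of the form \eqref{Eq:Strategy}, with any delay $\delta>0$. Outside one null set of $(t,x,\omega)$,
\[
\hat\bu\big(t,x,\chi_{\cdot\wedge(t-\delta)^+}\big)=u^0(t,x)\quad\text{for all }\chi .
\]
Every state process under $\hat\bu$ solves \eqref{Eq:X} with the feedback $u^0$.
\item If $u^0$ is admissible, then it is an equilibrium.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability]\label{Thm:Stable}
Under the same hypotheses, suppose that $a$ is bounded. Let $\bar u$ be any admissible memoryless strategy on $I=[0,T]$, with rate of gain $\cR$ given by \eqref{Eq:Limit}. Then
\[
\E\int_0^T\!\!\int_\R|\bar u-u^0|^2w\,dx\,dA\le C'\,\E\int_0^T\!\!\int_\R\min\Big\{\sup_{v\in U}\cR(v),1\Big\}w\,dx\,dA ,
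\]
where $C'$ does not depend on $\bar u$.
\end{theorem}

The right side can be evaluated without knowing the equilibrium. The exponent is optimal. In the const-MV case with $a\equiv1$, $\rho=0$ and constant $\theta$, let $U$ contain a neighborhood of $u^0=\theta/\gamma$. Then $\bar u=u^0+\varepsilon$ has $\sup_v\cR(v)=\gamma\varepsilon^2/2$.

\section{Examples}\label{Sec:Examples}
In this section the preferences are \eqref{Eq:MVpref} and the coefficients are \eqref{Eq:MVcoef}. We allow $\theta$ to be a bounded predictable process and $\rho$ to be a constant vector in $\R^d$ with $|\rho|<1$. We write $\Pi_U$ for the projection onto an interval $U$, and put
\[
p(\theta,\zeta)=\frac{\theta-\gamma\rho\cdot\zeta}{\gamma+\iota}.
\]
Uniqueness always means uniqueness among strategies of the form \eqref{Eq:Strategy}, in the sense of Theorem \ref{Thm:Unique}(1).

\begin{lemma}\label{Lem:MV}
Suppose that Assumption \ref{As:Market} holds. Let $u^0$ be a predictable $U$-valued process such that $m_t=\E_t\int_t^Tb(s,u^0_s)\,dA_s$ has a bounded integrand $\zeta=\nabla m$. Suppose that either $u^0=p(\theta,\zeta)$, or $U$ is an interval and $u^0=\Pi_Up(\theta,\zeta)$. Then $u^0$ is part of a regular solution, and it is the unique equilibrium.
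\end{lemma}

\subsection{Const-MV and log-MV under the Volterra Heston model}
Given a function $\pi:\R\to\R$, consider the Volterra equation
\begin{equation}\label{Eq:z}
z(t)=\int_0^tK(t-s)\big[b(\pi(z(s)))-\kappa z(s)\big]\,ds .
\end{equation}

\begin{theorem}\label{Thm:Heston}
Consider the model of Section \ref{Sec:VH} with $|\rho|<1$, any $T>0$, and $\iota\in\{0,1\}$.
\begin{enumerate}[label=(\arabic*)]
\item Let $U$ be a compact interval with $0\notin U$, and let $\pi(z)=\Pi_Up(\theta,\xi z)$. Then \eqref{Eq:z} has a unique continuous solution, and $u^0_t=\pi(z(T-t))$ is the unique equilibrium.
\item Let $\theta\ne0$ and $\pi(z)=p(\theta,\xi z)$. Then \eqref{Eq:z} has a unique continuous solution, and $u^0_t=\pi(z(T-t))$ never vanishes. Every equilibrium of the unconstrained problem that has the form \eqref{Eq:Strategy} and takes values in a compact subset of $\R\setminus\{0\}$ equals $u^0$ a.e.
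\end{enumerate}
\end{theorem}

In part (2), equation \eqref{Eq:z} is linear for $\iota=0$ and of Riccati type for $\iota=1$. The strategies are those of \citet[Sections 3.1 and 3.2]{han}. Thus independence of wealth, which is part of their Ansatz, is a consequence of equilibrium in this class. For constant $K$, the theorem applies to the classical Heston strategies of \citet{basak} and \citet{dai}.

\subsection{Gaussian rough volatility}
Let $\F$ be generated by a $d$-dimensional Brownian motion $W$, and take $a\equiv1$ and $N=W$. Let $Y_t=y(t)+\int_0^tK(t-s)\,dW_s$, where $y$ is continuous and $K$ is any square-integrable matrix kernel. Suppose that
\[
dS_t/S_t=\Upsilon_t\,dt+\varpi(Y_t)\big[\vartheta(Y_t)\,dt+\rho\cdot dW_t+\sqrt{1-|\rho|^2}\,dB_t\big]
\]
with a positive volatility function $\varpi$. This includes the volatility process of the rough Bergomi model \citep{bayer}. Let $u$ be the position multiplied by $\varpi(Y_t)$. Then \eqref{Eq:MVcoef} holds with $\theta_t=\vartheta(Y_t)$.

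\begin{theorem}\label{Thm:Gauss}
Suppose that $\vartheta$ is bounded and Lipschitz, $|\rho|<1$, and $U$ is a compact interval with $0\notin U$. For every $T>0$ and $\iota\in\{0,1\}$, the unique equilibrium is $u^0_t=\Pi_Up(\theta_t,\zeta_t)$, where $(m,\zeta)$ is the square-integrable solution of
\begin{equation}\label{Eq:BSDE}
m_t=\int_t^Tb\big(s,\Pi_Up(\theta_s,\zeta_s)\big)\,ds-\int_t^T\zeta_s\cdot dW_s .
\end{equation}
Theorem \ref{Thm:Stable} also applies.
\end{theorem}

Some coordinates of $W$ may be absent from $Y$. They can represent extraneous signals or noisy observations of the stock return. As long as $|\rho|<1$, they create no further equilibria.

\section{Concluding remarks}\label{Sec:Con}
Under our assumptions, a regular solution of the extended PHJB system determines the equilibrium, even among measurable strategies. The volatility model enters only through martingale representation, a moment condition, and the existence of that solution.

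The proof needs a one-dimensional state and a nondegenerate noise that the factor history does not reveal. It therefore says nothing about $|\rho|=1$, about strategies that use the exact price history, or about positions that vanish or are unbounded. It also needs the delay in \eqref{Eq:Strategy} to be positive. We have not addressed the existence of regular solutions for general preferences.\appendix
\section{Calculus for random fields}\label{App:Fields}
Assumption \ref{As:Market} is in force in both lemmas.

\begin{lemma}\label{Lem:Ito}
Let $X$ be a controlled process from $(t,x)$.
\begin{enumerate}[label=(\arabic*)]
\item There is $C_X<\infty$ such that every $\F$-predictable field $\psi\ge0$ satisfies
\[
\E\int_t^T\psi(s,X_s)\,dA_s\le C_X\Big(\E\int_t^T\!\!\int_\R\psi(s,y)^2\,dy\,dA_s\Big)^{1/2}.
\]
In particular, identities that hold a.e.\ also hold along $X$, for $dA\,d\p$-almost all $(s,\omega)$.
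\item If $\varphi\in\cW_0(I)$, then on $I\cap[t,T]$
\[
d\varphi(s,X_s)=\cA^{u_s}\varphi(s,X_s)\,dA_s+\cD^{u_s}\varphi(s,X_s)\cdot(dN_s,\sqrt{a_s}\,dB_s),
\]
and $\sup_s|\varphi(s,X_s)|\in L^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lem:Linear}
Let $\tilde b,\tilde\sigma,\tilde\Sigma$ be bounded predictable fields, merely measurable in $x$, with $\tilde\Sigma-|\tilde\sigma|^2\ge c_0^2$. There are $\beta_0\ge1$ and $C$, depending only on $k$, $c_0$ and the bounds on these fields, with the following property. If $\beta\ge\beta_0$ and $\psi$ is predictable with $\|\psi\|_\beta<\infty$, then
\begin{equation}\label{Eq:Lin}
\dot\varphi+\tilde b\varphi_x+\tfrac12\tilde\Sigma\varphi_{xx}+\tilde\sigma\cdot\nabla\varphi_x+\psi=0,\qquad\varphi(t_1)=0,
\end{equation}
has a unique solution in $\cW_\beta(I)$, and
\begin{equation}\label{Eq:Energy}
\beta\|D\varphi\|_\beta^2+\|D^2\varphi\|_\beta^2\le C\|\psi\|_\beta^2 .
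\end{equation}
\end{lemma}

The condition $\tilde\Sigma-|\tilde\sigma|^2\ge c_0^2$ is preserved by convex combinations of the coefficients, since $|\tilde\sigma|^2$ is convex.

\section{Proofs of results}\label{App:Proofs}
\subsection{Proof of Lemma \ref{Lem:Ito}}
\begin{proof}
(1) Let $\varrho$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$, and let $\Theta$ be its distribution function. A hat denotes optional projection on $\F$. Put
\[
Z_s(y)=\widehat{\Theta(y-X_s)},\qquad \mu_s(y)=\partial_yZ_s(y).
\]
Since $\F$-martingales are integrals of $N$ and remain martingales on the extension, projection commutes with integration against $dA$ and $dN$, and it annihilates integrals against $dB$. This follows by testing against bounded $\F$-martingales. It\^o's formula therefore gives
\[
dZ=\big(\tfrac12\partial_y\widehat{\Sigma\varrho}-\widehat{b\varrho}\big)\,dA-\widehat{\sigma\varrho}\cdot dN,
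\]
where $\varrho$ is evaluated at $y-X_s$. After an integration by parts, the drift of $\int Z(1-Z)\,dy$ is
\[
\int\Big[\mu\,\widehat{\Sigma\varrho}-|\widehat{\sigma\varrho}|^2+(2Z-1)\widehat{b\varrho}\Big]dy\ \ge\ c_0^2\int\mu^2dy-\sup|b| .
\]
Here we used $|\widehat{\sigma\varrho}|^2\le\mu\,\widehat{|\sigma|^2\varrho}$. The martingale part has a bounded integrand, and $0\le\int Z_s(1-Z_s)\,dy\le\E_s|X_s|+1$. Hence $\E\int_t^T\int\mu^2\,dy\,dA\le C_X^2$, uniformly in $\varepsilon$.

Let $\psi$ be bounded, continuous in $y$, and supported in a fixed compact set of $y$. Then $\E\int\psi(s,X_s)\,dA_s$ is the limit of $\E\iint\psi\mu\,dy\,dA$ as $\varepsilon\to0$, and the Cauchy--Schwarz inequality proves the claim. Such fields are dense in $L^2$ of the sum of $dA\,dy\,d\p$ and the occupation measure. The general case follows.

(2) The It\^o--Wentzell formula \citep{krylov11} applies to $\varphi^\varepsilon=\varphi*\varrho$, which is smooth in $x$. Stop $X$ when it leaves a bounded interval, and let $\varepsilon\to0$. On that interval, $\varphi^\varepsilon\to\varphi$ uniformly. The drift terms converge in $L^1(dA\,d\p)$ by part (1). The integrands $\varphi_x^\varepsilon$ and $\nabla\varphi^\varepsilon$, evaluated along $X$, converge in $L^2(dA\,d\p)$ by the embedding of $H^1$ into the continuous functions. This proves the formula. Finally,
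\[
|\varphi(s,y)|\le C\|\varphi(s)\|_{H^1_w}\,w(y)^{-1/2}.
\]
Since $\sup_s|X_s|$ has all moments, H\"older's inequality gives the last assertion.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Linear}}
\begin{proof}
Let $\varphi\in\cW_\beta(I)$ solve \eqref{Eq:Lin}. Apply It\^o's formula to $\int|\varphi_x|^2w\,dx$, which is justified by mollifying in $x$. The drift is
\[
\int\Big[-2\ang{\dot\varphi,\varphi_{xx}w+\varphi_xw'}+|\nabla\varphi_x|^2w\Big]dx .
\]
Substitute \eqref{Eq:Lin}. The terms quadratic in $D^2\varphi$ are $w$ times
\[
(\tilde\Sigma-|\tilde\sigma|^2)|\varphi_{xx}|^2+|\tilde\sigma\varphi_{xx}+\nabla\varphi_x|^2\ \ge\ 2c\,|D^2\varphi|^2
\]
for some $c>0$. Since $|w'|\le Cw$, Young's inequality bounds the whole drift from below by
\[
\int\big(c|D^2\varphi|^2-C|\varphi_x|^2-C|\psi|^2\big)w\,dx .
\]
Now multiply the process by $\cE$ and integrate over $I$. The stochastic integral has mean zero, by the definition of $\cW_\beta(I)$ and the Burkholder--Davis--Gundy inequality. As $\varphi(t_1)=0$, we obtain for large $\beta$
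\[
\beta\|\varphi_x\|_\beta^2+\|D^2\varphi\|_\beta^2\le C\|\psi\|_\beta^2 .
\]
By \eqref{Eq:Lin}, it follows that $\|\dot\varphi\|_\beta\le C\|\psi\|_\beta$. It\^o's formula for $\cE\int|\varphi|^2w\,dx$ gives
\[
\beta\|\varphi\|_\beta^2+\|\nabla\varphi\|_\beta^2\le2\|\varphi\|_\beta\|\dot\varphi\|_\beta .
\]
Hence $\|\varphi\|_\beta\le2\beta^{-1}\|\dot\varphi\|_\beta$ and $\|\nabla\varphi\|^2_\beta\le4\beta^{-1}\|\dot\varphi\|_\beta^2$. This proves \eqref{Eq:Energy} and uniqueness. The same two identities and the Burkholder--Davis--Gundy inequality bound $\E\sup_t\cE_t\|\varphi(t)\|^2_{H^1_w}$ by $C\|\psi\|_\beta^2$.

These estimates are uniform on the segment joining $(\tilde b,\tilde\sigma,\tilde\Sigma)$ to $(0,0,c_0^2)$. By the method of continuity, it suffices to prove existence for the latter coefficients and a dense set of $\psi$. Let $\psi$ be bounded together with each of its $x$-derivatives, and let it vanish once $A_t-A_{t_0}$ exceeds some constant. With $\mathsf S$ the heat semigroup of $\frac12c_0^2\partial_x^2$, put
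\[
\tilde\varphi(t)=\int_t^{t_1}\mathsf S_{A_s-A_t}\psi(s)\,dA_s .
\]
Pathwise, $\tilde\varphi(t)=\int_t^{t_1}(\frac12c_0^2\tilde\varphi_{xx}+\psi)\,dA$. Since $A$ is adapted, the optional projection $\varphi$ of $\tilde\varphi$ satisfies
\[
\varphi(t)=\E_t\int_t^{t_1}\big(\tfrac12c_0^2\varphi_{xx}+\psi\big)\,dA .
\]
The field $\varphi$ and each of its $x$-derivatives are bounded, and they vanish once $A_t-A_{t_0}$ exceeds the same constant. Martingale representation supplies $\nabla\varphi$, and $\varphi\in\cW_\beta(I)$ solves the equation.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Rate}}
\begin{proof}
The field $\dot g^0$ is bounded, so $|g^0(t,x)-\Phi(x)|\le C\,\E_tA_T$. Therefore
\begin{equation}\label{Eq:ell}
|\ell(t,x)|\le\Lambda(1+|x|)^j
\end{equation}
for some integer $j$ and some random variable $\Lambda\ge1$ with all moments.

Extend $P$ and $Q$ by zero to $[t_1,T]$. Consider any controlled process, with current control $v$. By Lemma \ref{Lem:Ito} and the product rule, the drifts of $g(s,X_s)+\int^s\Psi\,dA$ and of $f(s,X_s)$ are, respectively,
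\[
\psi_g^v=\cA^vQ+r(v),\qquad \psi_f^v=\cH(v)+\cA^vP-\Gamma(v)-\ang{\ell,\psi_g^v}.
\]
Both processes have integrable suprema, by Lemma \ref{Lem:Ito}(2) and \eqref{Eq:ell}. Both drifts vanish a.e.\ for $v=\bar u$ on $I$ and for $v=u^0$ on $[t_1,T]$. By Lemma \ref{Lem:Ito}(1), both processes are martingales under $\bu$, whichever weak solution was chosen. This gives the formula for $J$.

Fix $v$, and let $\Xi$ be a controlled process from $(0,0)$ with constant control $v$. On $[t,t+h]$, the state under $\bu_h^v$ has the same law given $\cF_T$ as $x+\Xi_s-\Xi_t$. For $t+h<t_1$ it follows that
\begin{equation}\label{Eq:Jh}
J(t,\chi^{t,x};\bu_h^v)=f(t,x)+hY_f^h+G\big(A_t,x,g(t,x)+hY_g^h\big),
\end{equation}
where
\[
Y_i^h=\frac1h\,\E_t\int_t^{t+h}a_s\psi_i^v(s,x+\Xi_s-\Xi_t)\,ds,\qquad i\in\{f,g\},
\]
provided these integrals converge absolutely in expectation. We take jointly measurable versions of $Y_i^h$.

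Fix $R>0$ and put $R'=R+2\sup_s|\Xi_s|$. By \eqref{Eq:ell}, we have $|\psi_i^v|\le\Lambda(1+|x|)^j\psi$ on $I$ for some field $\psi$ with $\|\psi\|_0<\infty$. The variables $\Lambda$, $R'$ and $A_T$ have all moments. By the Cauchy--Schwarz inequality,
\[
Z=\int_I\int_{|x|\le R'}a_s|\psi_i^v(s,x)|\,dx\,ds
\]
is integrable. In particular, \eqref{Eq:Jh} holds for almost every $(t,x)$. Moreover,
\[
\int_{t_0}^{t_1-h}\!\int_{-R}^R\frac1h\int_t^{t+h}\big|a_s\psi_i^v(s,x+\Xi_s-\Xi_t)-a_t\psi_i^v(t,x)\big|\,ds\,dx\,dt\le2Z ,
\]
because translations preserve Lebesgue measure. The left side tends to zero on almost every path. This is clear when $a\psi_i^v$ is continuous, and it follows in general by approximation in $L^1$ using the same bound. Since $a_t\psi^v_i(t,x)$ is $\cF_t$-measurable, dominated convergence gives $Y_i^h\to a\psi_i^v$ locally in $L^1(dt\,dx\,d\p)$.

Finally, $\cR(v)=\psi_f^v+\ang{G_y(A_t,x,g),\psi_g^v}$. Differentiating $G$ in \eqref{Eq:Jh} yields \eqref{Eq:Limit}.
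\end{proof}

\subsection{Proof of Lemma \ref{Lem:Compare}}
\begin{proof}
In this proof, $C$ does not depend on $\beta$. Put $\varepsilon=\beta^{-1/4}\le1$ and
\[
e=|\bar u-u^0|,\qquad q=-\cH(\bar u),\qquad \Delta=(\cL^{\bar u}-\cL^{u^0})P,\qquad S=\varepsilon^{-1}|DQ|+\varepsilon|D^2Q| .
\]
The field $e$ is bounded, and
\begin{equation}\label{Eq:qe}
c_1e^2\le q\le Ce,\qquad |\Delta|\le Ce\,(|DP|+|D^2P|).
\end{equation}

\emph{Step 1: $S$ is small.} Since $|r(\bar u)|\le Ce$, estimate \eqref{Eq:Energy} for $Q$ gives
\begin{equation}\label{Eq:S}
\|S\|_\beta\le C(\varepsilon^{-1}\beta^{-1/2}+\varepsilon)\|e\|_\beta\le C\beta^{-1/4}\|e\|_\beta .
\end{equation}

\emph{Step 2: a pointwise inequality.} Substituting \eqref{Eq:PQ} into \eqref{Eq:R}, and using $\cH(u^0)=0$ and $r(u^0)=0$, we find
\[
\cR(u^0)=q-\Delta+\Gamma(\bar u)-\Gamma(u^0)+\big\langle G_y(A_t,x,g)-\ell,\ (\cL^{u^0}-\cL^{\bar u})Q-r(\bar u)\big\rangle .
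\]
We have $|G_y(A_t,x,g)-\ell|\le C|Q|$. Together with \eqref{Eq:Gamma}, this gives
\begin{equation}\label{Eq:Pre}
q\le\Delta+\cR(u^0)+Ce\big(|DQ|+|Q||Q_x|+|Q||D^2Q|\big).
\end{equation}
We claim that
\begin{equation}\label{Eq:Key}
q\le\Delta^++CeS+C\eta\quad\text{a.e.}
\end{equation}
There are three cases.
\begin{itemize}
\item If $|Q|>\varepsilon$, then $S>1$, so $q\le Ce\le CeS$.
\item If $\cR(u^0)>1$, then $\eta=1$, so $q\le C\eta$.
\item Otherwise, $\cR(u^0)\le\eta$ and the bracket in \eqref{Eq:Pre} is at most $2S$.
\end{itemize}

\emph{Step 3: absorbing the source.} Define the predictable field $\lambda=\min\{1,q/\Delta\}$ on $\{\Delta>0\}$, and $\lambda=0$ elsewhere. Then $0\le\lambda\le1$ and
\[
q=\lambda\Delta+(q-\Delta^+)^+ .
\]
The equation $\cA^{\bar u}P=q+\Gamma(\bar u)$ can therefore be written as
\[
\dot P+(1-\lambda)\cL^{\bar u}P+\lambda\cL^{u^0}P=(q-\Delta^+)^++\Gamma(\bar u).
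\]
By \eqref{Eq:Key} and \eqref{Eq:Gamma}, the right side is at most $C(S+\eta)$ in absolute value. The coefficients on the left are convex combinations of those of $\cL^{\bar u}$ and $\cL^{u^0}$. Thus Lemma \ref{Lem:Linear} applies with unchanged constants, and
\begin{equation}\label{Eq:P}
\|DP\|_\beta+\|D^2P\|_\beta\le C\big(\|S\|_\beta+\|\eta\|_\beta\big).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{Eq:qe}, \eqref{Eq:Key} and Young's inequality,
\[
e^2\le C\big(|DP|^2+|D^2P|^2+S^2+\eta\big).
\]
Integrate, and use \eqref{Eq:P}, \eqref{Eq:S} and $\eta^2\le\eta$:
\[
\|e\|_\beta^2\le C\beta^{-1/2}\|e\|_\beta^2+C\|\eta^{1/2}\|_\beta^2 .
\]
Choose $\beta\ge\beta_0$ with $C\beta^{-1/2}\le\frac12$. Since $\|e\|_\beta$ is finite by \eqref{Eq:Short}, the lemma follows.
\end{proof}

\subsection{Proofs of Theorems \ref{Thm:Unique} and \ref{Thm:Stable}}
\begin{proof}[Proof of Theorem \ref{Thm:Unique}]
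(1) Take $\beta$ from Lemma \ref{Lem:Compare}. Partition $[0,T]$ into intervals of length at most $\min\{\delta,\delta_\beta\}$. We argue backwards. Let $I=[t_0,t_1]$ be one of these intervals, and suppose that the claim holds on $[t_1,T]$. This is vacuous when $t_1=T$. For $t\in I$ we have $(t-\delta)^+\le t_0$, so Lemma \ref{Lem:Rate} applies to any fixed history up to $t_0$.

Fix $v\in U$. Along some sequence $h_n\downarrow0$, the limit \eqref{Eq:Limit} holds for $dt\,dx\,d\p$-almost all $(t,x,\omega)$. Definition \ref{Def:Eq} and Fubini's theorem give $\cR(v)\le0$ a.e. Using a countable dense set of $v$ and continuity, we obtain $\cR(u^0)\le0$ a.e. Lemma \ref{Lem:Compare} then shows that $\bar u=u^0$ a.e.\ on $I$.

Apply this to a countable dense set of histories. Since $\hat\bu$ is continuous in its path argument, one null set serves for all histories. This completes the induction. The statement about state processes follows from Lemma \ref{Lem:Ito}(1).

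(2) Let $X$ start from $(t,x)$, use any control $u$ on $[t,t+h)$, and follow $u^0$ afterwards. Put $\alpha=A_{t+h}-A_t$. By Lemma \ref{Lem:Ito}, \eqref{Eq:ell} and a Taylor expansion of $G$, the gain over $u^0$ is at most
\[
\E_t\int_t^{t+h}\Big[\cH(u_s)+\ang{\ell(t,x)-\ell(s,X_s),r(u_s)}\Big]dA_s+C(\E_t\alpha)^2 .
\]
Here $\cH\le0$ and $r$ is bounded. The process $\ell(s,X_s)$ has bounded drift and volatility, so
\[
\E_t\sup_{t\le s\le t+h}|\ell(s,X_s)-\ell(t,x)|^2\le C\,\E_t[\alpha+\alpha^2].
\]
Since $\E_t\alpha^2\le h^2\,\E_t\sup_sa_s^2$, the gain is almost surely at most $O(h^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Stable}]
If $a$ is bounded, then \eqref{Eq:Short} holds on $I=[0,T]$, and $\cE$ lies between $1$ and a constant. Apply Lemmas \ref{Lem:Rate} and \ref{Lem:Compare}. Since $\cR(\bar u)=0$, we have $\cR(u^0)^+\le\sup_v\cR(v)$.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:MV}}
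\begin{proof}
Take $k=3$ and define
\[
n_t=\E_t\int_t^T\Big[b(u^0)-\tfrac\gamma2\big((u^0)^2+2u^0\rho\cdot\zeta+|\zeta|^2\big)\Big]dA,
\]
\[
g^0=x+m,\qquad f^0=x+n-\tfrac\gamma2(g^0)^2 .
\]
The integrands defining $m$ and $n$ are bounded, and $A_T$ has all moments. Hence $f^0,g^0\in\cW_0([0,T])$. We have $g_x^0=1$, $\nabla g^0=\zeta$ and $D^2g^0=0$. Also $\ell=\gamma g^0$ and $r(v)=b(v)-b(u^0)$. With $p=p(\theta,\zeta)$,
\[
\cH(v)=\dot n+b(v)-\tfrac\gamma2|\cD^vg^0|^2=-\tfrac{\gamma+\iota}{2}\big[(v-p)^2-(u^0-p)^2\big].
\]
In both cases of the lemma, the bracket is at least $(v-u^0)^2$. It is at most a constant times $|v-u^0|$ because $p$ is bounded. Thus Definition \ref{Def:Reg} holds. The strategy $u^0$ does not depend on the state, so it is admissible. Theorem \ref{Thm:Unique} applies.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Heston}}
\begin{proof}
We use two facts about completely monotone kernels \citep[Theorems 5.3.1 and 5.5.4]{gripenberg}. First, for $\mu>0$, the solution of $K_\mu=K-\mu K*K_\mu$ satisfies $0\le K_\mu\le K$ and $\mu\int_0^TK_\mu\le1$. Second, there is a measure $L$ with $L*K=1$.

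\emph{Martingale representation.} Convolving \eqref{Eq:nu} with $L$ shows that $N$ is $\F$-adapted. Under any equivalent measure for which $N$ is a local martingale, $\nu$ is again a weak solution of \eqref{Eq:nu}. By uniqueness in law, that measure equals $\p$ on $\cF_T$. This extremality implies Assumption \ref{As:Market}(1) \citep{jacod}. It also follows that a Brownian motion $B$ orthogonal to $N$ is independent of $\cF_T$. Indeed, the stochastic exponentials of its Wiener integrals are orthogonal to all $\F$-martingales.

\emph{Exponential moments.} Variation of constants \citep[Lemma 2.5]{abi} gives
\begin{equation}\label{Eq:VoC}
\nu_t=\bar\nu(t)+\xi\int_0^tK_\kappa(t-s)\,dN_s
\end{equation}
with $\bar\nu$ deterministic and bounded. Hence $A_t-A_s$ is a constant plus $\int_0^t\omega_{s,t}\,dN$, where $\omega_{s,t}$ is deterministic and
\[
0\le\omega_{s,t}\le\bar\omega(t-s),\qquad \bar\omega(h)=\xi\int_0^hK .
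\]
Take $(s,t)=(0,T)$. The exponential supermartingale of $\lambda\int\omega_{0,T}\,dN$ shows that
\[
\E\exp\big((\lambda-\tfrac12\lambda^2\bar\omega(T)^2)A_T\big)<\infty .
\]
Taking $\lambda$ small, we see that $A_T$ has a finite exponential moment. For general $s<t$, the Cauchy--Schwarz inequality gives
\[
\E\exp\Big(\beta\int_0^t\omega_{s,t}\,dN\Big)\le\Big(\E\exp\big(2\beta^2\bar\omega(t-s)^2A_T\big)\Big)^{1/2}.
\]
This is finite when $t-s$ is small, which proves Assumption \ref{As:Market}(2).

\emph{Part (1).} The nonlinearity in \eqref{Eq:z} is Lipschitz, so Picard iteration gives a unique continuous solution. It satisfies $z=K_\kappa*b(\pi(z))$. By \eqref{Eq:VoC}, the process $m_t=\E_t\int_t^Tb(u^0_s)\nu_s\,ds$ has the bounded integrand
\[
\zeta_t=\xi\int_t^TK_\kappa(s-t)\,b(u_s^0)\,ds=\xi z(T-t).
\]
Lemma \ref{Lem:MV} applies.

\emph{Part (2).} Changing the signs of $\theta$, $\rho$ and $u$ if necessary, we may assume that $\theta>0$. Put $\varphi(z)=b(\pi(z))-\kappa z$. This is a concave polynomial of degree at most two, and $\varphi(0)>0$ and $\pi(0)>0$. At a positive zero of $\pi$, we would have $\varphi<0$.

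Suppose that $\varphi$ has a first positive zero $z_+$. Then $\pi>0$ on $[0,z_+]$. Choose $\mu>0$ so that $\varphi(z)+\mu z$ is increasing on this interval. Equation \eqref{Eq:z} is equivalent to $z=K_\mu*(\varphi(z)+\mu z)$. The right side preserves the continuous functions with values in $[0,z_+]$, and it is a contraction in an exponentially weighted supremum norm.

If $\varphi$ has no positive zero, then it is affine and nondecreasing, and $\pi>0$ on $[0,\infty)$. Picard iteration then gives a nonnegative solution. In both cases the solution is unique, since $\varphi$ is locally Lipschitz, and $u^0$ is continuous and positive.

Now let $\hat\bu$ be as in the statement. Choose a compact set $U\subset\R\setminus\{0\}$ containing the values of $\hat\bu$ and of $u^0$. Then $\hat\bu$ is also an equilibrium when deviations are restricted to $U$. As in part (1), $\zeta_t=\xi z(T-t)$, so $u^0=p(\theta,\zeta)$. Lemma \ref{Lem:MV} gives $\hat\bu=u^0$ a.e.
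\end{proof}

\subsection{Proof of Theorem \ref{Thm:Gauss}}
\begin{proof}
Assumption \ref{As:Market} is immediate. The generator of \eqref{Eq:BSDE} has the form $\varphi(Y_s,\zeta_s)$, with $\varphi$ bounded and Lipschitz. The equation therefore has a unique square-integrable solution. By Lemma \ref{Lem:MV}, it remains to show that $\zeta$ is bounded.

Suppose first that $\varphi$ is smooth with bounded derivatives, and let $\mathsf D$ be the Malliavin derivative. By \citet[Proposition 5.3]{epq}, $\zeta_t=\mathsf D_tm_t$, and for $\tau\le t$,
\[
\mathsf D_\tau m_t=\int_t^T\big[\varphi_yK(s-\tau)+\varphi_\zeta\,\mathsf D_\tau\zeta_s\big]ds-\int_t^T\mathsf D_\tau\zeta_s\cdot dW_s .
\]
A Girsanov transformation removes the term containing $\varphi_\zeta$. Hence
\[
|\zeta_t|\le\sup|\varphi_y|\int_0^T|K(s)|\,ds .
\]
For Lipschitz $\varphi$, mollify. The bound is uniform, and the solutions converge in $L^2(dt\,d\p)$, so the bound passes to the limit.
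\end{proof}

\end{document}
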